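# Quotient linear regression has nonparametric worst-case rates: sharp bounds for elastic curves

Claude

*Autonomous unpublished manuscript*

## Abstract

Quotient linear regression models responses that are observed only up to an isometric group action, such as curves modulo re-parametrization, by projecting a linear predictor from a Hilbert space to the quotient. We determine the worst-case accuracy of this model. We assume fixed covariates in $[0,1]^k$ and independent errors whose geodesics extend by a factor greater than two on both sides of the mean. For every group action, least squares with bounded slopes then has mean squared error $O(n^{-2/(k+2)})$ at the design points, apart from approximation error. This is the rate of Lipschitz regression, and for planar elastic curves no estimator improves on it. The lower bound holds for curves of length at most one on a replicated grid, where unconstrained least squares is therefore minimax optimal. It also holds for curves of unrestricted length on the equispaced design, with the sharp dependence on slope and noise level. For curves, the lower bounds allow an arbitrarily small deviation from the model and use polygons with a growing number of edges. For suitable other actions, no deviation is needed. Finally, along suitable elastic geodesics, the linear model approximates every regression function with given bounds on its values, its gradient and the Lipschitz constant of its gradient.

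## 1 Introduction: The size of a linear model on a quotient

A linear model is attractive because it avoids the curse of dimensionality. With $k$ covariates and errors of variance $\sigma^2$, least squares has mean squared error at most $(k+1)\sigma^2/n$, even if the responses lie in an infinite dimensional Hilbert space. If the regression function is only known to be Lipschitz, the best possible rate is $n^{-2/(k+2)}$ (Stone, 1982).

Steyer, Stöcker and Greven (2023) carry the linear model over to the quotient $\mathcal Y/G$ of a Hilbert space by a group of isometries. They describe the conditional Fréchet mean by
$$x\mapsto\Big[\beta_0+\sum_{j=1}^k\beta_jx_j\Big]$$
and estimate the coefficients by least squares in the quotient distance. Their main example is the space of elastic curves in the square-root-velocity (SRV) framework (Srivastava and Klassen, 2016). The network regression of Calissano et al. (2022) is another. Steyer et al. prove a set version of consistency, and they observe that the model contains more than the geodesics of the quotient. This leaves open how much more it contains, and whether it retains the statistical advantage of a linear model.

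Related work gives rates for different problems. Ahidar-Coutrix et al. (2020) and Le Gouic et al. (2023) study a single Fréchet mean in nonnegative curvature. The latter obtain the dimension-free rate $1/n$ if the geodesics from the mean to the data extend far enough in both directions. Petersen and Müller (2019) and Schötz (2022) analyze regression estimators built from weighted Fréchet means and other smoothing methods. Matteo et al. (2026) propose an explicitly nonparametric kernel method for elastic curves. To our knowledge, the minimax rate of the quotient linear model has not been determined.

We work under a symmetric form of the condition of Le Gouic et al., so that a single mean is as easy to estimate as in a Hilbert space. We show that the worst-case rate of quotient linear regression is nevertheless $n^{-2/(k+2)}$.

- Least squares with bounded slopes attains this rate for every isometric action (Theorem 2.3). No identifiability, compactness, smoothness of the curves or bound on the spline dimension is required.
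- For planar elastic curves of length at most one, the unconstrained least squares estimator is minimax optimal on a replicated grid (Theorem 3.1).
- On the equispaced design and without a restriction on length, the minimax risk is determined up to constants for all sample sizes, slope bounds and noise levels (Theorem 3.2).

For curves, both lower bounds permit an arbitrarily small positive distance between the true means and the model. The underlying reason is that the projection of a straight line can bend in an essentially arbitrary way (Theorem 3.3).

Section 2 treats general quotients and gives the upper bound. Section 3 contains the lower bounds and the constructions behind them, and Section 4 discusses consequences and limitations. All proofs are in the appendix.

## 2 Least squares in quotient metric spaces

### 2.1 Model and error distributions

Let a group $G$ act by isometries, which are necessarily affine, on a separable real Hilbert space $\mathcal Y$. We write
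$$d(u,v)=\inf_{g\in G}\|u-gv\|$$
for the distance between the classes $[u]$ and $[v]$, and $d_G$ if the group needs to be specified. Two points are *aligned* if $d(u,v)=\|u-v\|$. The segment between them then projects to a shortest path.

For elastic curves, $\mathcal Y=\mathbb L_2$ consists of the square integrable functions from $[0,1]$ to a Euclidean space of dimension at least two. The group $\Gamma$ of increasing diffeomorphisms acts by $q\mapsto(q\circ\gamma)\sqrt{\dot\gamma}$. The curve with SRV transform $q$ has length $\|q\|^2$.

The covariates $x_1,\dots,x_n\in[0,1]^k$, $k\ge1$, are fixed. We denote by $\Phi_L$ the set of $L$-Lipschitz affine maps $[0,1]^k\to\mathcal Y$, and by $\Phi_\infty$ the set of all affine maps. A number $\lambda>2$ is fixed throughout. Constants $c,C>0$ depend only on $k$ and $\lambda$ unless stated otherwise.

**Definition 2.1 (Stable response).** A square integrable random element $Y=\mu+e$ of $\mathcal Y$ with $\mathbb Ee=0$ is *stable* if $\mu-\lambda e$ and $\mu+\lambda e$ are almost surely aligned. Its variance is $\mathbb E\|e\|^2$.

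Only $[Y]$ is observed. The class $[\mu]$ is its unique Fréchet mean, as shown in Appendix A.1. The definition corresponds to the bi-extendibility condition of Le Gouic et al. (2023) with $\lambda_{\rm in}=1+\lambda_{\rm out}=\lambda$. For the trivial group, every square integrable response is stable. For a finite group it suffices that $4\lambda\|e\|\le\min_{g\ne{\rm id}}\|g\mu-\mu\|$.

For responses $Y_i=\mu_i+e_i$, we measure the error of a regression function $f$ by
$$\mathcal D_n(f)=\frac1n\sum_{i=1}^nd(\mu_i,f(x_i))^2 .$$

**Definition 2.2 (Least squares estimator).** Let $\Phi\subseteq\Phi_\infty$ be nonempty and $\varepsilon\ge0$. A measurable $\hat\varphi\in\Phi$ is an *$\varepsilon$-least squares estimator* if
$$\frac1n\sum_{i=1}^nd(Y_i,\hat\varphi(x_i))^2\le\inf_{\varphi\in\Phi}\frac1n\sum_{i=1}^nd(Y_i,\varphi(x_i))^2+\varepsilon .$$

By separability, such estimators exist for every $\varepsilon>0$, whether or not the infimum is attained.

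### 2.2 A risk bound for every isometric action

For $\sigma>0$ and $0\le L<\infty$ put
$$r_n(L,\sigma)=\frac{\sigma^2}{n}+\min\Big\{\sigma^2,\ \Big(\frac{L^k\sigma^2}{n}\Big)^{2/(k+2)}\Big\}.$$

**Theorem 2.3 (Oracle inequality).** Let $Y_1,\dots,Y_n$ be independent and stable with variances at most $\sigma^2$. For every nonempty $\Phi\subseteq\Phi_L$, every $\varepsilon$-least squares estimator over $\Phi$ satisfies
$$\mathbb E\,\mathcal D_n(\hat\varphi)\le C\Big\{\inf_{\varphi\in\Phi}\mathcal D_n(\varphi)+r_n(L,\sigma)+\varepsilon\Big\}.$$

The constant does not depend on $\mathcal Y$, $G$, $\Phi$ or the design. In particular, the coefficients may be restricted to any spline space. For $L=0$ we recover the rate $\sigma^2/n$ of a single mean.

Least squares over the full Lipschitz class need not attain the Lipschitz rate with several covariates (see arXiv:2612.35456). Here it does, because squared distances are semiconcave along the model. This bounds the empirical risk from below by finitely many weighted Fréchet functionals.

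For linear actions and bounded data, the slopes need not be constrained.

**Corollary 2.4 (Unconstrained least squares).** Let $G$ act linearly, and let the $Y_i$ be independent and stable with $\|Y_i\|\le1$. Suppose that the empirical covariance matrix of the design has smallest eigenvalue at least $\varsigma>0$. If $0\in\Phi\subseteq\Phi_\infty$ and $\varepsilon\le1$, then every $\varepsilon$-least squares estimator over $\Phi$ satisfies
$$\mathbb E\,\mathcal D_n(\hat\varphi)\le C(k,\lambda,\varsigma)\Big\{\inf_{\varphi\in\Phi}\mathcal D_n(\varphi)+n^{-2/(k+2)}+\varepsilon\Big\}.$$

## 3 Lower bounds and the particular case of elastic curves

We say that the model $\Phi_L$ *holds within $\eta$* if some $\varphi\in\Phi_L$ satisfies $d(\mu_i,\varphi(x_i))\le\eta$ for all $i$. The *minimax risk* of a class of distributions is $\inf_{\hat f}\sup\mathbb E\,\mathcal D_n(\hat f)$. The infimum runs over all estimators with values in the quotient, linear or not.

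### 3.1 Minimax rates

**Theorem 3.1 (Curves of bounded length).** Let $K\ge2$ be an integer and $n=K^{k+2}$. Let the design use each point of $\{1/K,2/K,\dots,1\}^k$ exactly $K^2$ times, and let $0<\eta\le n^{-1/2}$. Consider all independent stable elastic curves of length at most one for which $\Phi_\infty$ holds within $\eta$. The minimax risk of this class lies between
$$c\,n^{-2/(k+2)}\qquad\text{and}\qquad C\,n^{-2/(k+2)} .$$
Every $n^{-1}$-least squares estimator over $\Phi_\infty$ attains the upper bound.

The constant $c$ does not depend on $\eta$, so the rate is not an approximation error. Nor is it caused by ill-defined means, since these are unique and stable. The next result shows that replication in the design is not the cause either.

**Theorem 3.2 (Equispaced design).** Let $n=n_0^k$, and let the design consist of the midpoints of the $n$ cubes of side $1/n_0$ in $[0,1]^k$. Let $0\le L<\infty$, $\sigma>0$ and $0<\eta\le\sigma/\sqrt n$. Consider all independent stable elastic curves, of any length and with variances at most $\sigma^2$, for which $\Phi_L$ holds within $\eta$. The minimax risk of this class lies between
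$$c\,r_n(L,\sigma)\qquad\text{and}\qquad C\,r_n(L,\sigma).$$
Every $(\sigma^2/n)$-least squares estimator over $\Phi_L$ attains the upper bound. For each $n,L,\sigma$, there is also an isometric action on a separable Hilbert space for which the lower bound holds with $\eta=0$.

Letting $L\to\infty$ shows that, without a bound on slopes or lengths, the minimax risk is at least $c\sigma^2$ for every $n$. An ordinary linear model needs no such bound.

The elastic curves used in both lower bounds are planar polygons without self-intersections. Their coefficient functions are splines of degree zero.

### 3.2 Which regression functions are quotient linear?

Suppose that the conditional mean moves along one shortest path. In a Hilbert space, the linear model would force its position on the path to be affine in $x$. In a quotient, the only general restriction is a bound on two derivatives.

**Theorem 3.3 (Smooth functions are quotient linear).** For $\ell>0$, let $\mathcal F_\ell$ be the set of differentiable functions $f:[0,1]^k\to[-1,1]$ with $|\nabla f|\le\ell$ and $\ell^2$-Lipschitz gradient.

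i) For every $\eta>0$ there is a unit speed shortest path $\pi:[-2,2]\to\mathbb L_2/\Gamma$ such that every $f\in\mathcal F_\ell$ has a $\varphi\in\Phi_{40\ell}$ with
$$\sup_{x\in[0,1]^k}d\big(\varphi(x),\pi(f(x))\big)\le\eta .$$

ii) Conversely, let $\pi:[-2,2]\to\mathcal Y/G$ be a unit speed shortest path in any quotient. If $f:[0,1]^k\to[-1,1]$ and $\varphi\in\Phi_\ell$ satisfy $[\varphi(x)]=\pi(f(x))$ for all $x$, then $f\in\mathcal F_\ell$.

In particular, given $n$ distinct values of a single covariate, there is a geodesic segment of curves on which the linear model fits every sample within $\eta$, including pure noise.

### 3.3 The constructions

The proofs use three lemmas. The first transfers regression problems to planar curves. On $\mathbb R^N$ it uses the norm $\|v\|^2=N^{-1}\sum_iv_i^2$.

**Lemma 3.4 (Permutation actions inside the elastic space).** Let $G$ be a group of permutations of the coordinates of $\mathbb R^N$, $N\ge3$, and let $M,\eta>0$. There is an affine isometric map $T$ from $\mathbb R^N$ into the step functions in $\mathbb L_2$ with a fixed set of knots, such that for $u,v\in[-M,M]^N$
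$$\|Tv\|\le1001M,\qquad d_G(u,v)\le d_\Gamma(Tu,Tv)\le d_G(u,v)+\eta .$$
For such $v$, the curve with SRV transform $Tv$ is a planar polygon without self-intersections.

The left distance inequality has no error term, so aligned points remain aligned and stability is preserved. The proof labels coordinates by widely separated frequencies, as is done for words by Bukh and Ma (2014).

The second lemma bends straight lines. Let $\mathcal K\subset\mathbb R^m$ be compact and convex, with the usual norm, and let $\ell,h>0$. We call a map $f=\sum_c\psi_c\,o_c:[0,1]^k\to\mathcal K$ *admissible* if the following conditions hold.

- The $o_c$ are orthonormal, and the orthogonal projection $P$ onto their span satisfies $\|Pv\|\le\ell h$ for $v\in\mathcal K$.
- Each gradient $\nabla\psi_c$ is bounded by $\ell$ and is $(\ell/h)$-Lipschitz.
- At each $x$, at most one $\nabla\psi_c(x)$ is nonzero.

**Lemma 3.5 (Simultaneous linearization).** For every finite family of admissible maps, there is an isometric action on a separable Hilbert space $\mathcal Y\supset\mathbb R^m$ with two properties. Any two points of $\mathcal K$ are aligned. For each $f$ in the family, there is a $\varphi_f\in\Phi_{20\ell}$ with $[\varphi_f(x)]=[f(x)]$ for all $x$.

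The proof glues Hilbert spaces along a tree, in the spirit of Bożejko (1989) and of the tree comparison of Lebedeva et al. (2019). It also uses a rapidly turning auxiliary direction, as in Nash (1954).

The last lemma connects the first two. It is in the spirit of Zolotov (2017), who compares several classes of quotients. Its proof combines the finite dimensional extension argument of Choi (1980) with the homology covers of Arzhantseva et al. (2012).

**Lemma 3.6 (Reduction to permutations).** Let $G$ act by isometries on $\mathcal Y$, let $\mathcal K$ be a compact subset of a finite dimensional subspace $V$, and let $\eta>0$. There are a permutation group $G'$ on some $\mathbb R^N$, $N\ge3$, and an affine isometric map $\iota:V\to\mathbb R^N$ such that
$$d_G(u,v)\le d_{G'}(\iota u,\iota v)\le d_G(u,v)+\eta\qquad(u,v\in\mathcal K).$$

## 4 Conclusion and Outlook

In a Hilbert space, a linear model is about as easy to estimate as a mean. This fails after passing to a quotient. Under an assumption that gives the rate $1/n$ for a mean, quotient linear regression has the worst-case rate of Lipschitz regression, and least squares attains it. Counting covariates, as the adjusted coefficient of determination does, therefore cannot measure the complexity of the model uniformly over spline spaces. A constraint on the slopes does control it.

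The results have three limitations. First, the polygons in the lower bounds have very many edges, and their number grows with $n$ and $1/\eta$. Faster rates for a fixed spline space or a fixed smooth model are not excluded, and it would be useful to locate the transition. Second, we do not settle the case $\eta=0$ for elastic curves. Third, the upper bound concerns near-minimizers of the least squares criterion, and we do not show that alternating alignment and fitting finds one.

## References

Ahidar-Coutrix, A., Le Gouic, T. and Paris, Q. (2020). Convergence rates for empirical barycenters in metric spaces: curvature, convexity and extendable geodesics. *Probab. Theory Related Fields* 177.

Arzhantseva, G., Guentner, E. and Špakula, J. (2012). Coarse non-amenability and coarse embeddings. *Geom. Funct. Anal.* 22.

Assouad, P. (1983). Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris* 296.

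Bożejko, M. (1989). Positive-definite kernels, length functions on groups and a noncommutative von Neumann inequality. *Studia Math.* 95.

Bukh, B. and Ma, J. (2014). Longest common subsequences in sets of words. *SIAM J. Discrete Math.* 28.

Calissano, A., Feragen, A. and Vantini, S. (2022). Graph-valued regression: prediction of unlabelled networks in a non-Euclidean graph space. *J. Multivariate Anal.* 190.

Choi, M.-D. (1980). The full C\*-algebra of the free group on two generators. *Pacific J. Math.* 87.

Lebedeva, N., Petrunin, A. and Zolotov, V. (2019). Bipolar comparison. *Geom. Funct. Anal.* 29.

Le Gouic, T., Paris, Q., Rigollet, P. and Stromme, A. J. (2023). Fast convergence of empirical barycenters in Alexandrov spaces and the Wasserstein space. *J. Eur. Math. Soc.* 25.

Matteo, B., Stöcker, A., Pigoli, D. and Tavakoli, S. (2026). Elastic kernel ridge regression, with applications in phonetics. arXiv:2610.08386.

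Milman, V. D. and Schechtman, G. (1986). *Asymptotic Theory of Finite Dimensional Normed Spaces*. Springer.

Nash, J. (1954). $C^1$ isometric imbeddings. *Ann. of Math.* 60.

Petersen, A. and Müller, H.-G. (2019). Fréchet regression for random objects with Euclidean predictors. *Ann. Statist.* 47.

*Risk and bias of least squares in convex and Lipschitz regression* (2026). arXiv:2612.35456.

Schötz, C. (2022). Nonparametric regression in nonstandard spaces. *Electron. J. Stat.* 16.

Srivastava, A. and Klassen, E. (2016). *Functional and Shape Data Analysis*. Springer.

Steyer, L., Stöcker, A. and Greven, S. (2023). Regression in quotient metric spaces with a focus on elastic curves. arXiv:2305.02075.

Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* 10.

Zolotov, V. (2017). Finite flat spaces. arXiv:1712.08177.

## A Proofs and Computations

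### A.1 Proof of Theorem 2.3 and Corollary 2.4

Put $\kappa=1-2/\lambda$ and
$$F_i(s,p)=d(\mu_i+se_i,p)^2-s^2\|e_i\|^2=\inf_g\big\{\|\mu_i-gp\|^2+2s\langle e_i,\mu_i-gp\rangle\big\}.$$
This function is concave in $s$, and for deterministic $p$,
$$\mathbb EF_i(s,p)\le d(\mu_i,p)^2. \tag{1}$$
Stability and the triangle inequality give, almost surely for all $p$,
$$F_i(\lambda,p)+F_i(-\lambda,p)\ge0. \tag{2}$$
Concavity on $[0,\lambda]$ then yields
$$F_i(1,p)\ge(1-1/\lambda)\,d(\mu_i,p)^2-F_i(-\lambda,p)/\lambda. \tag{3}$$
Hence $\mathbb Ed(Y_i,p)^2\ge\mathbb E\|e_i\|^2+\kappa\,d(\mu_i,p)^2$, so $[\mu_i]$ is the unique Fréchet mean. Up to here we have followed the idea of Le Gouic et al. (2023). We need a version for responses with different means.

**Lemma A.1.** Let $w_i\in[0,1]$, $b\in\mathcal Y$ and $\rho_i=d(\mu_i,b)$. There is a random variable $\Xi$ with $\mathbb E\Xi\le C(\sigma^2+\sum_iw_i\rho_i^2)$ such that, almost surely for all $p$,
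$$\sum_iw_iF_i(1,p)\ge\frac\kappa2\sum_iw_i\,d(\mu_i,p)^2-\Xi .$$

*Proof.* We may assume $W=\sum_iw_i>0$. Let $\theta=\sigma^2/W$. Choose $z_i$ in the orbit of $\mu_i-\lambda e_i$, as a measurable function of $e_i$, with
$$\|z_i-b\|^2\le d(\mu_i-\lambda e_i,b)^2+\theta.$$
This is possible because the orbit of $b$ is separable. By (1), $H_i=\|z_i-b\|^2-\lambda^2\|e_i\|^2$ satisfies $\mathbb EH_i\le\rho_i^2+\theta$. For all $u\in\mathcal Y$,
$$F_i(-\lambda,b+u)\le H_i-2\langle z_i-b,u\rangle+\|u\|^2. \tag{4}$$

Let $m_i=\mathbb E(z_i-b)$, and take expectations in (4) with $u=m_i/2$. By (1) and (2),
$$-(\rho_i+\|m_i\|/2)^2\le\rho_i^2+\theta-\tfrac34\|m_i\|^2 .$$
Therefore $\|m_i\|^2\le12(\rho_i^2+\theta)$. By independence and $w_i\le\min(1,W)$, the vector $U=\sum_iw_i(z_i-b)$ satisfies
$$\mathbb E\|U\|^2\le13W\sum_iw_i(\rho_i^2+\theta)+W\lambda^2\sigma^2 .$$

Define $t>0$ by $(1+t)^2=\lambda/2$. Given $p$, let $b+u$ run through its orbit with $\|u\|\to\delta=d(p,b)$. Then (4) gives
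$$\sum_iw_iF_i(-\lambda,p)\le\sum_iw_iH_i+\frac{\|U\|^2}{tW}+(1+t)W\delta^2 .$$
Insert $\delta^2\le(1+t)d(\mu_i,p)^2+(1+1/t)\rho_i^2$ and use (3). The claim follows with
$$\lambda\Xi=\sum_iw_iH_i+\frac{\|U\|^2}{tW}+(1+t)(1+1/t)\sum_iw_i\rho_i^2.\qquad\square$$

*Proof of Theorem 2.3.* For an integer $K\ge1$, let $w_v(x)$, $v\in\{0,1/K,\dots,1\}^k$, be the weights of multilinear interpolation. They are nonnegative, sum to one and satisfy $\sum_vw_v(x)v=x$. They vanish unless $|v-x|\le\sqrt k/K$. Put $\Delta=L\sqrt k/K$. For $\varphi\in\Phi_L$, $y\in\mathcal Y$ and $g\in G$,
$$\sum_vw_v(x)\|gy-\varphi(v)\|^2\le\|gy-\varphi(x)\|^2+\Delta^2 .$$
Taking the infimum over $g$ gives
$$F_i(1,\hat\varphi(x_i))\ge\sum_vw_v(x_i)F_i(1,\hat\varphi(v))-\Delta^2. \tag{5}$$

Fix $\varphi_0\in\Phi$. For each $v$, apply Lemma A.1 with $w_i=w_v(x_i)$, $b=\varphi_0(v)$ and $p=\hat\varphi(v)$. Whenever $w_v(x_i)>0$,
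$$\rho_i\le d(\mu_i,\varphi_0(x_i))+\Delta,\qquad d(\mu_i,\hat\varphi(v))^2\ge\tfrac12d(\mu_i,\hat\varphi(x_i))^2-\Delta^2 .$$
By (1) and Definition 2.2, the average over $i$ of the left side of (5) has expectation at most $\mathcal D_n(\varphi_0)+\varepsilon$. Summing over the $(K+1)^k$ vertices, we obtain
$$\mathbb E\mathcal D_n(\hat\varphi)\le C\big\{\mathcal D_n(\varphi_0)+\varepsilon+L^2K^{-2}+\sigma^2K^k/n\big\}.$$
Choose $K=\max\{1,\lceil(nL^2/\sigma^2)^{1/(k+2)}\rceil\}$. The triangle inequality through $Y_i$ also gives $\mathbb E\mathcal D_n(\hat\varphi)\le4\sigma^2+2\mathcal D_n(\varphi_0)+2\varepsilon$. Together these bounds prove the theorem. $\square$

*Proof of Corollary 2.4.* The action preserves norms, so comparison with the zero function gives $n^{-1}\sum_i\|\hat\varphi(x_i)\|^2\le9$. The same bound holds for any $\varphi_0$ with $\mathcal D_n(\varphi_0)\le\mathcal D_n(0)$. It implies membership in $\Phi_L$ with $L=3/\sqrt\varsigma$. Apply Theorem 2.3 to $\Phi\cap\Phi_L$ with $\sigma=1$. $\square$

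### A.2 Proof of Lemma 3.4

By scaling, we may assume $M=10^{-3}$.

**An almost invariant word.** For a nonempty word $W=(g_1,\dots,g_J)$ in $G$, let $(1-\rho_W(h))J$ be the length of a longest common subsequence of $W$ and $Wh=(g_1h,\dots,g_Jh)$. We claim that $S(W)=\sum_{h\in G}\rho_W(h)$ can be made arbitrarily small.

Let $a$ maximize $\rho_W$, and form the concatenation $W'=(W,Wa,\dots,Wa^{R-1})$. Shifting by one block gives $\rho_{W'}(a)\le1/R$. Matching block by block gives
$$\rho_{W'}(h)\le\frac1R\sum_{j=0}^{R-1}\rho_W(a^jha^{-j}).$$
Conjugation by $a^j$ permutes $G\setminus\{a\}$, so $S(W')\le(1-1/|G|)S(W)+1/R$. Iteration proves the claim. Fix $W$ with $S(W)\le\eta^2/4$.

**The map.** Let $E_1,E_2$ be orthonormal vectors. For $i=1,\dots,N$, let $w_i$ be the function on $[0,1]$ with $2\cdot100^i$ equal steps and values $E_1,E_2,\dots,E_1,E_2$. Define $q_v$ on $[0,NJ]$ by placing
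$$\big(1+(g_jv)_i\big)\,w_i$$
on unit interval number $(j-1)N+i$. Put $(Tv)(y)=q_v(NJy)$. This map is affine and isometric. For $v\in[-M,M]^N$, the curve is a monotone staircase and $\|Tv\|\le1+M$.

**Upper bound.** Choose $h$ with $d_G(u,v)=\|u-hv\|$. Along a common subsequence of $W$ and $Wh$, the functions $q_v$ and $q_{hv}$ have identical blocks. Shorten these blocks by arbitrarily small margins, match them by translations, and interpolate to a diffeomorphism. The matched parts cost nothing. All inner products are nonnegative, so the remainder costs at most the sum of its two squared norms. Hence
$$d_\Gamma(T(hv),Tv)^2\le2(1+M)^2\rho_W(h)\le\eta^2,$$
and the triangle inequality gives the upper bound.

**Lower bound.** Let $\gamma$ be an increasing diffeomorphism of $[0,NJ]$. We must show that
$$\int|q_u-(q_v\circ\gamma)\sqrt{\dot\gamma}|^2\ge NJ\,d_G(u,v)^2 .$$
Consider a unit square that the graph of $\gamma$ crosses, with horizontal and vertical extents $s,t>0$. Its contribution is $a^2s+b^2t-2abI$. Here $a,b\in[1-M,1+M]$ are the two amplitudes, and $I\le\sqrt{st}$ is the integral of the inner product of the two patterns against $\sqrt{\dot\gamma}$. Call the square *diagonal* if its column and row numbers agree modulo $N$.

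We claim that in every other square,
$$2I\le0.975\,(s+t). \tag{6}$$
By symmetry, let $s$ belong to the finer pattern, with step length $\delta$. The other pattern has step length at least $100\delta$. If $t\ge2s$, then (6) follows from $I\le\sqrt{st}$.

Let $t<2s$, and let $s_0$ be the length, on the fine side, on which the matched directions are orthogonal. Since $I\le\sqrt{(s-s_0)t}$, it suffices to show $s_0\ge s/20$.

- If $s\ge20\delta$, the fine piece contains at least $s/(2\delta)-1$ disjoint intervals of length $2\delta$. The coarse direction changes at most $s/(50\delta)+1$ times. Each interval without a change contributes $\delta$ to $s_0$, so $s_0\ge s/3$.
- If $s<20\delta$, then $t<40\delta$ and $s,t<1$. The graph therefore runs from the left side to the top, or from the bottom to the right side. It matches an initial piece of one pattern with a final piece of the other, and the coarse piece lies within a single step. All patterns begin with $E_1$ and end with $E_2$, so $s_0\ge\min(s,\delta)\ge s/20$.

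By (6), a non-diagonal square contributes at least $0.02(s+t)$. A diagonal square contributes at least
$$(a-b)(as-bt)\ge(a-b)^2-3M(2-s-t).$$

Call $s+t$ the *mass* of a non-diagonal square, and let $O$ be the total mass. In each column, the sum of $1-s$ over the crossed diagonal squares is at most the mass in that column. This is clear if there is at most one such square. If there are $r\ge2$, the graph crosses at least $(r-1)(N-1)\ge r$ non-diagonal squares from bottom to top. The same argument applies to rows. The integral is therefore at least
$$\sum_{\text{crossed diagonal squares}}(a-b)^2+0.01\,O. \tag{7}$$

Consider the contribution to (7) of the $N$ columns of block $j$. Suppose first that the row number minus the column number has the same value $(j'-j)N$ in all their crossed diagonal squares. If there are no such squares, take $j'=j$. Column $i$ then either contributes $((g_ju)_i-(g_{j'}v)_i)^2$, or has mass at least one and contributes at least $0.01\ge4M^2$. The block thus contributes at least $N\|g_ju-g_{j'}v\|^2\ge Nd_G(u,v)^2$.

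Otherwise, $\gamma(y)-y$ changes by at least $N-2$ between two successive diagonal squares of the block. The mass is then at least $N/3$, and the contribution is at least $4M^2N\ge Nd_G(u,v)^2$. Summing over $j$ completes the proof. $\square$

### A.3 Proof of Theorem 3.1

The design has covariance matrix at least $I/16$, so the upper bound follows from Corollary 2.4.

Both of our lower bounds use the following form of the hypercube argument of Assouad (1983). Suppose that the distributions are indexed by a sign array $\omega$. Suppose also that the data are generated by first selecting a random set of coordinates, independently of $\omega$, and then using only the selected signs. Draw $\omega$ uniformly, and obtain $\omega'$ by redrawing the unselected signs. Then $\omega$ and $\omega'$ have the same joint distribution with the data. The triangle inequality gives, for every estimator,
$$\max_\omega\mathbb E\mathcal D_n(\hat f)\ge\frac1{4n}\sum_i\mathbb E\,d\big(\mu_i(\omega),\mu_i(\omega')\big)^2. \tag{8}$$

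**A permutation action.** Let $\mathcal C$ be the set of distinct design points, and set
$$m=4K^2,\quad\epsilon_0=\frac1{200k^2},\quad a=\frac{\epsilon_0}{2+4\lambda},\quad\delta=\frac am,\quad\alpha=\arctan\delta .$$
Let $\Theta$ be the set of all maps $\omega:\mathcal C\to\{\pm1\}^m$. For a large integer $D$, let $\mathcal P=\Theta\times\{1,\dots,D\}$. We regard $p=(\omega,r)\in\mathcal P$ as a particle of type $\omega_p=\omega$. A configuration $z\in\mathcal C^{\mathcal P}$ assigns a position $z_p$ to each particle. Put $V(z)=\sum_p\omega_p(z_p)\in\mathbb Z^m$.

Let $\mathcal Y$ consist of the complex functions of
$$(z,r,l,\xi,\zeta)\in\mathcal C^{\mathcal P}\times\{1,\dots,D\}\times\{1,\dots,k\}\times\{\pm1\}^{\mathcal P}\times\{\pm1\}^m,$$
with the root mean square norm. The group $G$ consists of all permutations of the pair $(z,r)$. Taking $\sqrt2$ times real and imaginary parts identifies this with a permutation action as in Lemma 3.4. Define
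$$\Psi_x(z)=\sqrt{1+x_l^2}\,\exp\Big(\mathrm i\sum_p\xi_p\arctan z_{p,l}-\mathrm i\alpha\langle\zeta,V(z)\rangle\Big).$$
For $S\subseteq\{1,\dots,m\}$, let $\chi_S=\prod_{j\in S}\mathrm i\zeta_j$. These functions are orthonormal. Let
$$\mathcal K=\Big\{1+\sum_{S\ne\emptyset}y_S\chi_S:\ y_S\in\mathbb R,\ \sum_{S\neq\emptyset}|y_S|\le\epsilon_0\Big\}.$$

**Alignment.** We show that $\Psi_xy$ and $\Psi_xy'$ are aligned for $y,y'\in\mathcal K$. For configurations $z,z'$, the average of $\Psi_x(z)y\,\overline{\Psi_x(z')y'}$ over $(l,\xi,\zeta)$ equals $AB$, where
$$A=\frac1k\sum_l(1+x_l^2)\prod_p\cos(\arctan z_{p,l}-\arctan z'_{p,l}),\qquad B=\operatorname*{mean}_\zeta\ e^{-\mathrm i\alpha\langle\zeta,V(z)-V(z')\rangle}y\overline{y'} .$$
Let $A_0\in[1,2]$ and $B_0=1+\sum y_Sy'_S\ge1/2$ be their values for $z=z'$. It suffices to prove $|AB|\le A_0B_0$.

Suppose that $\rho$ particles have different positions in $z$ and $z'$, and put $\tau=\min(1,\rho/K^2)$. For some $l$, at least $\rho/k$ of the angle differences have modulus between $1/(2K)$ and $\pi/4$. Since $\cos t\le e^{-t^2/2}$ in this range,
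$$0\le A\le A_0\Big(1-\frac{\tau}{32k^2}\Big).$$

Expand $y\overline{y'}$ in the functions $\chi_S$. Its constant coefficient is $B_0$, and the moduli of the other coefficients sum to at most $3\epsilon_0$. Every coordinate of $V(z)-V(z')$ has modulus at most $2\rho$. For $S\ne\emptyset$, the average of $\chi_S$ against the exponential in $B$ is a product of sines and cosines with at least one sine. Its modulus is thus at most $\min(1,2\alpha\rho)\le\tau$. Hence $|B|\le B_0(1+6\epsilon_0\tau)$. As $6\epsilon_0\le1/(32k^2)$, alignment follows.

**The means are almost quotient linear.** For $x\in\mathcal C$, put
$$\mu_\omega(x)=\Psi_x\prod_{j=1}^m\big(1+\mathrm i\delta\omega_j(x)\zeta_j\big)=(1+\delta^2)^{m/2}\,\Psi_x\,e^{\mathrm i\alpha\langle\zeta,\omega(x)\rangle}.$$
Define $\varphi_\omega(x)\in\mathcal Y$ by the following formula, in which $p=(\omega,r)$:
$$\varphi_\omega(x)=(1+\delta^2)^{m/2}(1+\mathrm i\xi_px_l)\exp\Big(\mathrm i\sum_{p'\ne p}\big\{\xi_{p'}\arctan z_{p',l}-\alpha\langle\zeta,\omega_{p'}(z_{p'})\rangle\big\}\Big).$$
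This is affine in $x$. For $x\in\mathcal C$, its value at $(z,r)$ is the value of $\mu_\omega(x)$ at the configuration $z^x$ obtained by moving particle $p$ to $x$. Indeed, the two terms containing $\omega(x)$ cancel.

For uniform $(z,r)$, the configuration $z^x$ has density
$$z'\mapsto\frac{|\mathcal C|}{D}\,\#\{r:z'_{(\omega,r)}=x\}$$
with respect to the uniform distribution. This density has mean one and variance at most $|\mathcal C|/D$. So there is a permutation of the pairs $(z,r)$ whose first component equals $z^x$, except on a fraction at most $(|\mathcal C|/D)^{1/2}$ of the pairs. All functions involved have modulus at most two. Thus $d_G(\varphi_\omega(x),\mu_\omega(x))\to0$ as $D\to\infty$, uniformly in $\omega$ and $x\in\mathcal C$.

**The responses.** Put $s=(1+\delta)^m-1\in[a,2a]$. For each observation at $x$, independently select a nonempty set $S$ with probability $\delta^{|S|}/s$, and let
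$$Y=\Psi_x\Big(1+s\,\chi_S\prod_{j\in S}\omega_j(x)\Big).$$
Expanding the product defining $\mu_\omega(x)$ shows that $\mathbb EY=\mu_\omega(x)$. Since $(1+2\lambda)s\le\epsilon_0$, the points $\mu_\omega(x)\pm\lambda(Y-\mu_\omega(x))$ lie in $\Psi_x\mathcal K$. Hence $Y$ is stable.

A given $j$ belongs to $S$ with probability $\delta(1+\delta)^{m-1}/s\le2/m$. It is therefore missed by all $K^2$ observations at $x$ with probability at least $1/2$. Keeping only the singleton coefficients, we obtain
$$\mathbb E\,d_G\big(\mu_\omega(x),\mu_{\omega'}(x)\big)^2\ge\delta^2\sum_j\mathbb E\big(\omega_j(x)-\omega'_j(x)\big)^2\ge\frac{a^2}{m}.$$

Apply Lemma 3.4 with $M=3$, and divide by $3003$. This gives stable planar curves of length at most one. For large $D$ and a small tolerance in the lemma, $\Phi_\infty$ holds within $\eta$. By (8), the minimax risk is at least $cK^{-2}=cn^{-2/(k+2)}$. $\square$

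### A.4 Proof of Lemma 3.5

**One map.** Fix an admissible $f$, and let $N_f$ be the span of its vectors $o_c$. Choose unit vectors $\nu(x)$ in a separable Hilbert space $\mathcal H$ with $\langle\nu(x),\nu(x')\rangle=\exp(-|x-x'|^2/h^2)$. Put
$$j_c=\frac{\nabla\psi_c}{2\ell},\qquad s_c=\sqrt{1-|j_c|^2},\qquad\mathcal E_f=N_f^\perp\oplus\mathbb R^k\oplus(N_f\otimes\mathcal H)\oplus\mathbb R^k .$$
Let $A_x:\mathbb R^m\to\mathcal E_f$ be the identity on $N_f^\perp$, and set
$$A_xo_c=\big(0,\ j_c(x),\ s_c(x)\,o_c\otimes\nu(x),\ 0\big).$$
This map is isometric, because at most one $j_c(x)$ is nonzero. Define
$$\varphi_f(x)=(0,2\ell x,0,18\ell x),\qquad\iota_x(u)=\varphi_f(x)+A_x(u-f(x)).$$
Then $\varphi_f$ is affine and $20\ell$-Lipschitz, and $\iota_x(f(x))=\varphi_f(x)$.

Fix $x\ne x'$, and write $\Delta=|x-x'|$, $t=\Delta/h$ and $\tau=\min(1,t^2)$. Let $\iota_{x'}(Ru)$ be the orthogonal projection of $\iota_x(u)$ onto the range of $\iota_{x'}$. The last component shows that
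$$\|\iota_x(u)-\iota_{x'}(Ru)\|^2\ge324\,\ell^2\Delta^2. \tag{9}$$
We claim that, for all $u\in\mathbb R^m$ and all $v$ with $\|Pv\|\le3\ell h$,
$$\|Ru-v\|^2\le\|u-v\|^2+300\,\ell^2\Delta^2. \tag{10}$$

With $B=A_{x'}^\top A_x$, direct computation gives $Ru-v=B(u-v)+r$, where
$$r=f(x')-f(x)+Df(x')(x-x')+(B-I)(v-f(x)).$$
The operator $B$ is the identity on $N_f^\perp$ and preserves $N_f$, and $r\in N_f$. We may therefore work in $N_f$. There, $s_c^2\ge3/4$ and the Cauchy–Schwarz inequality give
$$\|B\|\le1-\tfrac34(1-e^{-t^2})\le1-\tau/3 .$$

Both $j_c$ and $s_c$ change by at most $t/2$ between $x$ and $x'$. The diagonal entries of $I-B$ therefore have modulus at most $t^2/4+t^2$. There is at most one nonzero off-diagonal entry, and it has the form $\langle j_c(x),j_{c'}(x')\rangle$ with $j_c(x')=j_{c'}(x)=0$. Its modulus is at most $t^2/4$. Together with $\|B\|\le1$, this gives $\|B-I\|\le2\tau$.

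Since $\|Df(y)-Df(x')\|\le2\ell\min(1,|y-x'|/h)$, the Taylor remainder in $r$ has norm at most $2\ell\Delta\sqrt\tau$. The other term has norm at most $8\ell h\tau\le8\ell\Delta\sqrt\tau$. Thus, for $y\in N_f$,
$$\|By+r\|^2\le\frac{\|By\|^2}{1-\tau/3}+\frac{\|r\|^2}{\tau/3}\le\|y\|^2+300\,\ell^2\Delta^2,$$
which proves (10).

**Gluing.** Consider the multigraph with one central vertex, one vertex for each $f$, and one edge from the center to $f$ for each rational $x\in[0,1]^k$. Give each vertex of its universal covering tree a copy of $\mathbb R^m$ if it lies over the center, and a copy of $\mathcal E_f$ if it lies over $f$.

Along an edge, transport points from $\mathbb R^m$ to $\mathcal E_f$ by the corresponding $\iota_x$, at no cost. Transport them back by orthogonal projection onto the range of $\iota_x$, followed by $\iota_x^{-1}$. The cost of this step is the squared distance to the range.

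Embed these countably many spaces in a Hilbert space one at a time, starting with a base copy of $\mathbb R^m$ and always adding a neighboring vertex. Place a new copy of $\mathbb R^m$ inside its neighbor by $\iota_x$. Attach a new copy of $\mathcal E_f$ to its neighbor along the range of $\iota_x$, using new orthogonal directions for the complement. Induction and Pythagoras' theorem show that, for points $a,b$ in any two copies,
$$\|a-b\|^2=\text{total transport cost}+\|a'-b\|^2, \tag{11}$$
where $a'$ results from transporting $a$ along the tree to the copy containing $b$.

The right side of (11) is invariant under the group $G$ of deck transformations. So $G$ acts by isometries on the closed affine hull $\mathcal Y$ of all copies. Identify $\mathbb R^m$ with the base copy, and fix one copy of each $\mathcal E_f$. For rational $x$, some deck transformation maps $f(x)$ to $\iota_x(f(x))=\varphi_f(x)$. By continuity, $[\varphi_f(x)]=[f(x)]$ for all $x$.

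It remains to check alignment. Let $u,v\in\mathcal K$ and $g\in G$. Transporting $gu$ to the base copy applies a sequence of maps $R$ to $u$, with step sizes $\Delta_1,\Delta_2,\dots$. Let $u'$ be the result, and put $\Sigma=\ell^2\sum_i\Delta_i^2$. The point $v^*=2u-v$ satisfies $\|Pv^*\|\le3\ell h$ for every $f$. Iterating (10) gives
$$\|u'-v^*\|^2\le\|u-v\|^2+300\Sigma .$$
The parallelogram identity gives $\|u'-v\|^2+\|u'-v^*\|^2\ge2\|u-v\|^2$. By (9) and (11),
$$\|gu-v\|^2\ge324\Sigma+\|u'-v\|^2\ge\|u-v\|^2.\qquad\square$$

### A.5 Proof of Lemma 3.6

By compactness, there are $g_1,\dots,g_r\in G$ with $\min_i\|u-g_iv\|\le d_G(u,v)+\eta/2$ for all $u,v\in\mathcal K$. The free group $\mathbb F$ on $r$ letters acts on $\mathcal Y$ through these elements. Put $\theta=\eta^2/8$, and choose an integer $R\ge2$ with $\theta R\ge\operatorname{diam}(\mathcal K)^2$.

**Short words.** We first construct a finite set $Z$ of isometries of a Euclidean space containing $V$, and a right action of $\mathbb F$ on $Z$, such that
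$$\Big|\,\|zu-(z\cdot w)v\|^2-\|u-wv\|^2\Big|\le\theta\qquad(z\in Z,\ |w|\le R,\ u,v\in\mathcal K). \tag{12}$$

Let $V_j$ be the span of the sets $wV$ with $|w|\le j$. Extend each $g_i|_{V_R}$ to an isometry of $V_{R+1}$. Words of length at most $R$ then act on $V$ as before.

In $V_{R+1}\oplus\mathbb R$, every translation parallel to $V_{R+1}$ is a locally uniform limit of rotations about $(0,-\varrho)$ as $\varrho\to\infty$. We may thus replace the generators by isometries $\tilde g_i$ with a common fixed point, changing the action of these words on $\mathcal K$ arbitrarily little.

The isometries fixing that point form a compact group, on which the operator norm gives a bi-invariant metric. Let $Z$ be an $\epsilon$-net in this group of minimal cardinality. Then $Z\tilde g_i$ is another such net. By Hall's theorem, there is a bijection between them that moves points by at most $2\epsilon$. Indeed, a subset of one net with too few neighbors in the other could be replaced by those neighbors, producing a smaller net. This argument is standard (Milman and Schechtman, 1986, Chapter 1).

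The bijections define an action of $\mathbb F$ for which $z\cdot w$ is within $2\epsilon|w|$ of $z\tilde w$. For small $\epsilon$, this gives (12).

**Long words.** Free groups are residually finite. So there is a finite quotient $Q_0$ of $\mathbb F$ through which the action on $Z$ factors, and in which no nontrivial word of length at most $R$ becomes trivial. Write $\bar w$ for the image of $w$.

In the Cayley graph of $Q_0$, let $\chi(w)$ be the indicator vector of the edges that the path spelled by $w$ from the identity uses an odd number of times. Since $\chi(w'w)=\chi(w')+\bar w'\chi(w)$ modulo two, the map $w\mapsto(\chi(w),\bar w)$ is a homomorphism onto a finite group $Q$.

Suppose that $\chi(w)$ has $l\le R$ edges. These contain no cycle, and only the identity and $\bar w$ can have odd degree. They therefore form a path between these vertices, possibly empty. Hence $w$ has the same image in $Q$ as a word of length $l$.

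Fix $z_0\in Z$, and for $q\in Q$ define
$$\iota_q(v)=\big((z_0\cdot q)v,\ \sqrt\theta\,\chi(q)\big).$$
With $z=z_0\cdot q$ and $l$ the number of edges in $\chi(w)$,
$$\|\iota_qu-\iota_{qw}v\|^2=\|zu-(z\cdot w)v\|^2+\theta l .$$
This is at least $d_G(u,v)^2$. For $l>R$, this follows from the choice of $R$. For $1\le l\le R$, it follows from (12). For $l=0$, we have $qw=q$. If $w$ is the $i$-th generator, the expression is at most $\|u-g_iv\|^2+2\theta$.

Let $\iota(v)=(\iota_qv)_{q\in Q}$, rescaled to be isometric, and let $G'$ permute the blocks arbitrarily. Averaging the preceding bounds over $q$ proves both inequalities. $\square$

### A.6 Proof of Theorem 3.2

The upper bound is Theorem 2.3.

For the lower bound, fix an integer $1\le b\le n_0$, and put $h=b/n_0$ and $m=2b^k$. Choose $\lfloor n_0/b\rfloor^k$ cubes of side $h$, each made up of $b^k$ design cubes, with disjoint interiors. Together they contain at least $2^{-k}n$ design points.

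For each such cube $c$, let $\psi_c$ be the function $\prod_l\sin^2(\pi y_l)$, moved from the unit cube to $c$ and extended by zero. The mean of $\psi_c^2$ over the design points in $c$ is at least $4^{-k}$. Its gradient is bounded by $C/h$ and is $(C/h^2)$-Lipschitz.

Take a Euclidean space with orthonormal basis $E_{c,j}$, $1\le j\le m$, and signs $\omega_{c,j}$. For $x_i\in c$, independently select $j$ uniformly, and let
$$Y_i=\pm\sigma E_{c,j}\quad\text{with probabilities}\quad\tfrac12\big(1\pm\omega_{c,j}\psi_c(x_i)\big).$$
At the remaining design points put $Y_i=0$. The variances are at most $\sigma^2$, and the regression function is
$$f_\omega=\frac{\sigma}{\sqrt m}\sum_c\psi_c\,o_c,\qquad o_c=\frac1{\sqrt m}\sum_j\omega_{c,j}E_{c,j}.$$

Let $\mathcal K$ be the $\ell_1$-ball of radius $(1+2\lambda)\sigma$. It contains all points $\mu_i\pm\lambda e_i$. Its projection onto the span of the $o_c$ has radius at most $(1+2\lambda)\sigma/\sqrt m$. Consequently, there is a constant $C_1$ such that all $f_\omega$ are admissible with $\ell=L/20$, provided that $L>0$ and
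$$b^{(k+2)/2}\ge C_1\sigma n_0/L. \tag{13}$$

Under (13), Lemma 3.5 gives an action for which the responses are stable and $\Phi_L$ holds exactly. Apply Lemma 3.6 to the union of $\mathcal K$ and the finitely many sets $\varphi_{f_\omega}([0,1]^k)$. Then apply Lemma 3.4 with $M$ large enough. This produces stable planar curves with the same variances and the same distances between the means, for which $\Phi_L$ holds within $\eta$.

At least half of the $m$ signs in each cube are never selected. For $x_i\in c$, therefore,
$$\mathbb E\|f_\omega(x_i)-f_{\omega'}(x_i)\|^2\ge\sigma^2\psi_c(x_i)^2/m .$$
By (8), in both spaces the minimax risk is at least $8^{-k-1}\sigma^2b^{-k}$.

If the smallest positive integer $b$ satisfying (13) is at most $n_0$, this bound is at least $c\,r_n(L,\sigma)$. Otherwise, and also if $L=0$, we have $r_n(L,\sigma)\le C\sigma^2/n$. In that case use the same responses with $b=n_0$, with $\psi_c\equiv1$ and with the trivial group. The regression functions are then constant, and the same calculation gives the bound $c\sigma^2/n$. $\square$

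### A.7 Proof of Theorem 3.3

i) By the Arzelà–Ascoli theorem, $\mathcal F_\ell$ contains a finite $\eta/2$-net for the supremum norm. Its members are admissible for $\mathcal K=[-2,2]$, with parameters $2\ell$ and $h=1/\ell$. Apply Lemma 3.5, and then Lemmas 3.6 and 3.4 as in Appendix A.6, with total tolerance $\eta/2$. The image of $[-2,2]$ consists of mutually aligned points. It therefore projects to the required unit speed shortest path.

ii) The function $f$ is $\ell$-Lipschitz, because the quotient map does not increase distances. Let $y_\pm$ represent $\pi(\pm2)$. Then
$$2\mp f(x)=\inf_{g\in G}\|gy_\pm-\varphi(x)\| .$$
Each function inside the infimum is at least one, so its Hessian is bounded above by $\ell^2I$. Hence both $f-\ell^2|x|^2/2$ and $-f-\ell^2|x|^2/2$ are concave. A continuous function with these two properties is differentiable with $\ell^2$-Lipschitz gradient. $\square$
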